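# Inferring Shared Latent Features at the Optimal Edge Density

Claude

*Autonomous unpublished manuscript*

## in Polynomial Time for Logarithmically Many Features, with an Application to Boolean Matrix Completion

## ABSTRACT

In the latent feature model of Tsourakakis, each of $n$ vertices carries $k$ hidden binary features. Two vertices are joined with probability $p$ if they share a feature, and with probability $q<p$ otherwise. How dense must the network be for an efficient algorithm to tell which pairs share a feature, if nothing is assumed about how the features overlap?

Let $\lambda=n(p-q)^2/p$. Given $p,q,k$, our algorithm runs in time $2^{O(k)}\mathrm{poly}(n)$ and, for every labeling, misclassifies an $O(\sqrt{k/\lambda})$ fraction of the pairs with high probability. Thus, for $k=O(\log n)$, polynomial time suffices for any small constant error as soon as $\lambda$ is of order $k$. For $p\le 1/2$ this order is necessary even with unlimited computation. The standard spectral and convex guarantees require order $2^k$ and $k^2$ respectively.

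Exhaustive search achieves the smaller error $O(k/\lambda)$, and we give conditional evidence that efficient algorithms cannot. Under the planted clique hypothesis, our rate is optimal up to $n^{o(1)}$ for constant $q<p\le1/2$ and $7\log n\le k=O(\log n)$. Under the Kesten–Stigum hypothesis, it is optimal up to $k^{o(1)}$ for graphs of constant average degree with $k\le\lambda\le \mathrm{poly}(k)$.

## Categories and Subject Descriptors

G.2.2 [**Graph Theory**]: Graph Algorithms; I.2 [**Artificial Intelligence**]: Learning

## General Terms

Theory, Algorithms

## Keywords

Latent features; Overlapping clustering; Semidefinite programming; Boolean matrix completion

## 1. INTRODUCTION

Overlap is what makes latent features a compact description of a network. With $k$ features one can express $2^k$ kinds of vertices, so one hopes to need data in proportion to $k$ and not to $2^k$. Overlap also makes inference difficult. Provable methods usually control it by assuming that memberships are random or that each vertex has few of them [4, 6, 13].

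Tsourakakis [25] proposed a simple model with no such assumption, and asked how to learn it efficiently. His Metropolis chain runs in polynomial time for $k=O(\log n)$ and performs well in experiments. However, rapid mixing is proved at a temperature where all stationary probabilities are within a factor $e^{1/6}$ of each other, so the theorem does not bound the error of the output.

One must first decide what is to be recovered. A triangle is explained equally well by one feature held by all three vertices and by three features, one for each edge. The features themselves are therefore not identifiable. The identifiable object is the set of pairs that share a feature, which we call *linked*. The precision and recall reported in [25] are those of this set. This leads to the following question.

*For an arbitrary assignment of $k$ features to $n$ vertices, how sparse can the network be, and how small can the error be, if the linked pairs must be found in polynomial time?*

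The relevant measure of density is $\lambda=n(p-q)^2/p$, which is of order $np$ when $q\le p/2$. Our contributions are the following.

**Optimal density.** Given $p,q,k$, our algorithm misclassifies an $O(\sqrt{k/\lambda})$ fraction of all pairs in time $2^{O(k)}\mathrm{poly}(n)$ (Theorem 4). The constant is absolute and there are no logarithmic factors, so the result covers graphs of constant average degree. For $p\le1/2$ and $2\le k\le n/2$, every estimator errs on a constant fraction of the pairs of some labeling when $\lambda\le k$ (Theorem 5).

**A trade-off.** For every $1\le t\le k$, time $2^{O(t)}\mathrm{poly}(n)$ suffices for small constant error once $\lambda$ is of order $k^2/t$. If a link requires $r$ common features, as in the general model of [25], the condition becomes $\lambda\gtrsim kr+k^2/t$.

**Conditionally optimal error.** The statistical rate is $k/\lambda$. Under two standard hardness hypotheses, and in the parameter ranges of Theorem 6, polynomial-time algorithms cannot do substantially better than its square root. In these ranges, efficiency costs only a constant factor in the density at which inference becomes possible, but costs a square root in the error.

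**Applications.** An arbitrary $n\times n$ matrix of Boolean rank $k$ can be completed up to an $\epsilon$ fraction of its entries from $O(nk/\epsilon^2)$ random entries, in time $2^{O(k)}\mathrm{poly}(n)$. For fixed $k$ and fixed accuracy, our estimate of the linked pairs can be turned into a labeling with $k$ features.

## 2. THEORETICAL PRELIMINARIES

Logarithms are in base 2, and $C$ denotes an absolute constant that may change from line to line. We write $y_+=\max(y,0)$. For a vector $x$ and a matrix $F$ indexed by $V=[n]$, put

$$\langle x\rangle=\frac1n\sum_u x_u,\qquad \langle F\rangle=\frac1{n^2}\sum_{u,v}F_{uv}.$$

Products, powers and inequalities of vectors and matrices are entrywise, and $(x\otimes y)_{uv}=x_uy_v$. A set of pairs is identified with a symmetric 0/1 matrix with zero diagonal.

We use three classical results.

THEOREM 1 (BERNSTEIN, see [10]). *Let $S$ be a sum of independent centered random variables, each bounded in absolute value by $b$, with total variance at most $v$. Then $\mathbf{Pr}[|S|>\sqrt{2vs}+bs]\le2e^{-s}$ for all $s>0$.*

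THEOREM 2 (GROTHENDIECK, see [3]). *For a real matrix $T$ and unit vectors $e_u$,*

$$\Big|\sum_{u,v}T_{uv}\,(e_u\cdot e_v)\Big|\le2\max_{\sigma,\tau\in\{\pm1\}^n}\sum_{u,v}T_{uv}\sigma_u\tau_v.$$

THEOREM 3 (BEHREND [8]). *For every $K\ge1$ one can construct in time $\mathrm{poly}(K)$ a set $P\subseteq[K]$ with $|P|\ge Ke^{-C\sqrt{\log K}}$ in which $e_1+e_2=2e$ implies $e_1=e_2=e$.*

We also need an elementary estimate.

LEMMA 1. *If $h\ge0$ is a random variable with mean $\mu$ and variance at most $\mu/t$, then $\mathbb E(\mu-2h)_+\le4/t$.*

PROOF. We may assume $\mu>0$. The expectation is at most $\mu\,\mathbf{Pr}[h<\mu/2]$, and by Chebyshev's inequality this probability is at most $4/(t\mu)$. $\square$

## 3. PROPOSED METHOD

**Generative model.** Fix an arbitrary labeling $\omega:V\to\{0,1\}^k$ and a threshold $1\le r\le k$. Let $I_i$ be the set of vertices with feature $i$, and put

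$$Y=\sum_{i=1}^k1_{I_i}\otimes1_{I_i},\qquad D=Y-(r-1).$$

Thus $Y_{uv}$ counts common features. For $u\ne v$ let $X_{uv}=1(Y_{uv}\ge r)$, and let $X_{uu}=0$. Then $1\le D_{uv}\le k$ on linked pairs, and $D_{uv}\le0$ on unlinked pairs.

The observed graph has independent edge indicators $A_{uv}$ with mean $q+(p-q)X_{uv}$, where $0\le q<p\le1$. The parameters $p,q,k,r$ are known. Note that $\lambda\le np\le n$. The error of an estimated set of pairs $\hat X$ is $\mathrm{err}(\hat X)=\langle|\hat X-X|\rangle$.

**Outline.** The algorithm maintains a set $R$ of undecided pairs. For vectors $a,b$ define

$$d_b(u)=\frac1n\sum_vR_{uv}b_v,\qquad w(a,b)=\langle R\,(a\otimes b)\rangle=\langle a\,d_b\rangle.$$

The noise on the undecided pairs inside a vertex set $I$ is roughly $\sqrt{w(1_I,1_I)/\lambda}$. Summed over the $k$ features, this is at most $\sqrt{k\langle RY\rangle/\lambda}$. We would therefore obtain the desired rate if undecided pairs shared $O(1)$ features on average, and if we could charge each candidate feature for the undecided pairs that it contains.

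There are two obstacles. First, $w(a,a)$ is not convex in $a$. We replace it by a list of $n2^t$ convex upper bounds, which is tight enough on the true features. Second, $\langle RY\rangle$ can initially be of order $k$. We halve it repeatedly by deciding pairs that are almost certainly linked.

**Noise on the undecided pairs.** Fix $R$ and a number $m\ge1/n$, and let

$$\mathcal C=\{(x,y)\in[-1,1]^n\times[-1,1]^n:\ w(x^2,y^2)\le m\}.$$

This set need not be convex, but it has a small net of the following kind.

LEMMA 2. *There is $\mathcal N\subseteq\mathcal C$ with $|\mathcal N|\le C^n$ such that for every $(x,y)\in\mathcal C$ some $(x',y')\in\mathcal N$ satisfies*

$$(4(x-x'),\,y)\in\mathcal C\quad\text{and}\quad(x',\,4(y-y'))\in\mathcal C.$$

PROOF. Fix $(x,y)\in\mathcal C$. Let $B$ contain each $v$ independently with probability $y_v^2$, and let $h=d_{1_B}$. Then $h(u)$ has mean $d_{y^2}(u)$ and variance at most $d_{y^2}(u)/n$. By Lemma 1, some choice of $B$ satisfies

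$$\langle x^2h\rangle+\langle(d_{y^2}-2h)_+\rangle\le m+4/n\le5m.\tag{1}$$

Record such a set $B$, together with the integer vectors $\lfloor16x\rfloor$ and $\lfloor16x\sqrt{h/m}\rfloor$. By (1) and Cauchy–Schwarz, both vectors have $\ell_1$-norm $O(n)$. Hence there are at most $C^n$ possible records. Make a second record with the roles of $x$ and $y$ exchanged. Let $\mathcal N$ contain one element of $\mathcal C$ for each pair of records that occurs.

Suppose $(x,y)$ and $(x',y')$ have the same records, and put $z=x-x'$. Then $|z|\le1/16$ and $z^2h\le m/256$. By (1),

$$w(z^2,y^2)\le2\langle z^2h\rangle+\tfrac1{256}\langle(d_{y^2}-2h)_+\rangle\le\tfrac{7m}{256}.$$

So $(4z,y)\in\mathcal C$. The second record of $(x',y')$ gives $(x',4(y-y'))\in\mathcal C$ in the same way. $\square$

Call a symmetric random matrix $\xi$ a *$\Lambda$-noise on $R$* if its entries on distinct unordered pairs of $R$ are independent and centered, with $|\xi_{uv}|\le2n/\Lambda$ and $\mathbb E\xi_{uv}^2\le2n/\Lambda$.

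LEMMA 3. *There is an absolute constant $C_1\ge1$ with the following property. Let $\xi$ be a $\Lambda$-noise on $R$, with $\Lambda\le n$ and $m\ge1/\Lambda$. Put $\eta=C_1/\sqrt{m\Lambda}$. With probability at least $1-e^{-n}$, every positive semidefinite matrix $M$ with diagonal $a\le1$ satisfies*

$$|\langle R\xi M\rangle|\le\eta\,\big(w(a,a)+m\big).$$

PROOF. Let $S(x,y)=\langle R\xi\,(x\otimes y)\rangle$. For $(x,y)\in\mathcal C$, this is a sum of independent terms

$$n^{-2}R_{uv}\xi_{uv}(x_uy_v+x_vy_u),\qquad u<v.$$

Each term is bounded by $4/(n\Lambda)$, and the total variance is at most $4m/(n\Lambda)$. Apply Theorem 1 with $s=Cn$ and take a union bound. With probability at least $1-e^{-n}$,

$$\max_{\mathcal N}|S|\le C\big(\sqrt{m/\Lambda}+1/\Lambda\big)\le C\sqrt{m/\Lambda}.$$

Since

$$S(x,y)=S(x',y')+\tfrac14S(4(x-x'),y)+\tfrac14S(x',4(y-y')),$$

Lemma 2 gives $\sup_{\mathcal C}|S|\le2\max_{\mathcal N}|S|$.

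Any $x,y\in[-1,1]^n$ can be brought into $\mathcal C$ by scaling $x$ down. Hence

$$|S(x,y)|\le C\sqrt{\frac{\max(w(x^2,y^2),m)}{\Lambda}}\le C\,\frac{w(x^2,y^2)+m}{\sqrt{m\Lambda}}.$$

Finally, write $M_{uv}=\sqrt{a_ua_v}\,(e_u\cdot e_v)$ with unit vectors $e_u$. By Theorem 2,

$$|\langle R\xi M\rangle|\le2\max_{\sigma,\tau}S(\sigma\sqrt a,\tau\sqrt a),$$

and the previous bound applies. $\square$

**Fingerprints.** Fix an integer $1\le t\le k$. Draw $n$ independent tuples $(v_1,\dots,v_t)$, each consisting of independent uniform vertices. For each tuple and each $J\subseteq[t]$, form the *fingerprint*

$$h(u)=\frac1t\sum_{j\in J}R_{uv_j}.$$

Let $\mathcal H$ be the list of these $n2^t$ vectors. For $a\in[0,1]^n$ and any $h\in\mathcal H$,

$$w(a,a)\le2\langle ah\rangle+\langle(d_a-2h)_+\rangle,\tag{2}$$

and the right side is convex in $a$.

Let $\mathcal K$ be the convex cone of tuples $z=(s,(\theta_h,M_h)_{h\in\mathcal H})$ in which $s\ge0$, each $M_h$ is positive semidefinite, and the diagonal $a_h$ of $M_h$ is bounded by the scalar $\theta_h$. Define

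$$N(z)=\sum_hM_h-s\,(1\otimes1),$$

$$\mathrm{cost}(z)=(1+m)s+\sum_h\Big(2\langle a_hh\rangle+\langle(d_{a_h}-2\theta_hh)_+\rangle+m\theta_h\Big).$$

The map $N$ is linear. The cost is convex and positively homogeneous, and hence subadditive.

Apply Lemma 3 and (2) to each $M_h/\theta_h$ with $\theta_h>0$, and apply Lemma 3 to $1\otimes1$. On the event of that lemma we obtain

$$|\langle R\xi N(z)\rangle|\le\eta\,\mathrm{cost}(z)\qquad\text{for all }z\in\mathcal K.\tag{3}$$

So the cost dominates the noise. The next lemma shows that the truth is cheap.

LEMMA 4. *Suppose $\Phi\ge r+k/t$, $\langle RD_+\rangle\le\Phi$ and $m=\Phi/k$. With probability at least $1-2^{-n}$ there is $z^*\in\mathcal K$ with $N(z^*)=D$ and $\mathrm{cost}(z^*)\le22\Phi$.*

PROOF. Consider one tuple. For each feature $i$, let $h_i$ be the fingerprint of $J=\{j:v_j\in I_i\}$. Then $h_i(u)$ has mean $d_{1_{I_i}}(u)$ and variance at most $d_{1_{I_i}}(u)/t$.

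Starting from zero, add $1_{I_i}\otimes1_{I_i}$ to $M_{h_i}$ and add $1$ to $\theta_{h_i}$, for every $i$. Set $s=r-1$. The resulting $z^*$ has $N(z^*)=D$. By subadditivity and Lemma 1,

$$\mathbb E\,\mathrm{cost}(z^*)\le(1+m)(r-1)+2\langle RY\rangle+4k/t+mk.$$

Since $r\le k$ and $Y\le D_++r$, the four terms are at most $2\Phi$, $4\Phi$, $4\Phi$ and $\Phi$. By Markov's inequality, each of the $n$ tuples succeeds independently with probability at least $1/2$. $\square$

**Objective.** Suppose that we observe $\tilde X=X+\xi$ on $R$. For $0<\beta\le1/2$ put

$$\psi(y)=(1-\beta)y_++\beta(y-1)_+.$$

We minimize

$$F(z)=\big\langle R\,\big(\psi(N(z))-\tilde XN(z)\big)\big\rangle+2\eta\,\mathrm{cost}(z)\tag{4}$$

over all $z\in\mathcal K$ with $\mathrm{cost}(z)\le1/\eta+22\Phi$. This is a convex program. A small value of $\beta$ makes it reluctant to declare a pair linked.

Let $\hat z$ be a feasible point whose value is within $\eta/(2k)$ of the minimum, and let $\hat N=N(\hat z)$. Split $R$ into the set $R^+$ where $\hat N>1/2$ and the set $R^-$ where $\hat N\le1/2$.

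LEMMA 5. *Assume (3), the hypotheses and conclusion of Lemma 4, and $\eta\le\beta\le1/2$. Then:*

*(a) $\langle R^+(1-X)\rangle\le8\beta$.*

*(b) $\langle R^-D_+\rangle\le67\eta\Phi/\beta$.*

*(c) If $\beta=1/2$, then $\langle R^+(1-X)\rangle+\langle R^-X\rangle\le268\,\eta\Phi$.*

PROOF. Let $\ell_{uv}(y)=\psi(y)-X_{uv}y+\beta X_{uv}$. This function is nonnegative, and it takes one of two forms.

- On an unlinked pair it equals $\psi$. It is nondecreasing, vanishes for $y\le0$, and is at least $1/4$ for $y>1/2$.
- On a linked pair it equals $\beta-y$ for $y\le0$, equals $\beta(1-y)$ on $[0,1]$, and vanishes for $y\ge1$. It is nonincreasing, with slope at most $-\beta$ for $y<1$.

With $L(N)=\langle R\,\ell(N)\rangle$, the objective is

$$F(z)=L(N(z))-\beta\langle RX\rangle-\langle R\xi N(z)\rangle+2\eta\,\mathrm{cost}(z).\tag{5}$$

(a) We have $F(\hat z)\le F(0)+\eta/(2k)\le\beta$. By (3) and (5),

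$$L(\hat N)+\eta\,\mathrm{cost}(\hat z)\le2\beta\le1.$$

Every unlinked pair of $R^+$ has loss at least $1/4$, which proves (a). We also get $\mathrm{cost}(\hat z)\le1/\eta$, so both $\hat z+z^*/(2k)$ and $z^*$ are feasible.

(b) Moving from $\hat z$ to $\hat z+z^*/(2k)$ adds $D/(2k)$ to $\hat N$. No pair's loss increases, because $D\le0$ on unlinked pairs and $D>0$ on linked pairs. On a linked pair of $R^-$ the new value is at most 1, so the loss drops by at least $\beta D_{uv}/(2k)$.

By (3) and subadditivity, the last two terms of (5) together increase by at most $3\eta\,\mathrm{cost}(z^*)/(2k)$. Since $\hat z$ is nearly optimal,

$$-\frac{\eta}{2k}\le\frac{-\beta\langle R^-D_+\rangle+66\eta\Phi}{2k}.$$

As $\Phi\ge1$, this proves (b).

(c) We have $L(D)=0$. Comparing $\hat z$ with $z^*$ in (5), and using (3), gives

$$L(\hat N)\le3\eta\,\mathrm{cost}(z^*)+\eta\le67\eta\Phi.$$

For $\beta=1/2$, every misclassified pair has loss at least $1/4$. $\square$

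Part (b) is stronger than a bound on the number of linked pairs left undecided. It counts each of them with multiplicity $D_{uv}$, and this is the quantity that controls the noise in the next round.

**Proposed method.** Algorithm 1 repeats the step above, using fresh observations in each round. Early rounds have a large $\Phi$, and so need only a small share of the data.

Draw independent uniform numbers $U_{uv}\in[0,1]$, one for each unordered pair. We run Algorithm 1 twice, once with $U$ and once with $1-U$. For a pair with $U_{uv}\ge1/2$ we keep the answer of the first run, and otherwise that of the second.

**Algorithm 1** Peeling

```
Input: graph A, parameters p, q, k, r, t, numbers U
 1: R ← all pairs;  τ ← 0
 2: for j ← ⌈log k⌉ down to 0 do
 3:     Φ ← 2^j (r + k/t);  m ← Φ/k
 4:     γ ← 2^(−j/2)/5 if j > 0, and γ ← 1 if j = 0
 5:     η ← C₁/√(mγλ)
 6:     β ← 134η if j > 0, and β ← 1/2 if j = 0
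 7:     τ ← τ + γ(1 − τ);  T ← {uv ∈ R : U_uv < τ}
 8:     X̃ ← (A − q)/(γ(p − q)) on T, and 0 elsewhere
 9:     Draw fingerprints, solve (4), and form R⁺ and R⁻
10:     Declare the pairs of R⁺ linked
11:     if j > 0 then R ← R⁻ \ T
12:     else declare the pairs of R⁻ unlinked
13: end for
```

THEOREM 4. *Let $1\le r,t\le k$ and $0\le q<p\le1$ be given. There is a randomized algorithm with running time $2^{O(t)}\mathrm{poly}(n)$ that, for every labeling $\omega:V\to\{0,1\}^k$, outputs with probability $1-e^{-\Omega(n)}$ an estimate satisfying*

$$\mathrm{err}(\hat X)\le C\sqrt{\frac{k\,(r+k/t)}{\lambda}}.$$

*In particular, for $r=1$ and $t=k$ the error is $O(\sqrt{k/\lambda})$.*

PROOF. Let $\rho=\sqrt{k(r+k/t)/\lambda}$. We may assume that $\rho$ is below a small absolute constant, since otherwise any output will do. In particular $k\le\lambda\le n$.

A subscript $j$ denotes the value of a parameter in round $j$. The definitions give

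$$\eta_j\le3C_1\,2^{-j/4}\rho\quad(j\ge0),\qquad \eta_0\Phi_0=C_1\rho.$$

Hence $\eta_j\le\beta_j\le1/2$. Since $C_1\ge1$, this also gives $m_j\ge1/(\gamma_j\lambda)\ge1/n$. We analyze one run.

*The observations are fresh.* Let $\tau$ denote the value at the start of a round. Condition on the earlier fingerprints, on the set of pairs with $U_{uv}<\tau$, and on the values of $U$ and $A$ on that set. This determines $R$, and every pair of $R$ has $U_{uv}\ge\tau$. So each pair of $R$ joins $T$ independently with probability $\gamma$, and its edge indicator still has its original law.

Therefore $\xi=\tilde X-X$ is centered on $R$. Since $\mathbb E(A_{uv}-q)^2\le2p$,

$$\mathbb E\xi_{uv}^2\le\frac{2p}{\gamma(p-q)^2}=\frac{2n}{\gamma\lambda},\qquad |\xi_{uv}|\le\frac2{\gamma(p-q)}\le\frac{2n}{\gamma\lambda}.$$

Thus $\xi$ is a $\gamma\lambda$-noise on $R$, and (3) holds with probability at least $1-e^{-n}$.

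*The invariant.* We claim that $\langle RD_+\rangle\le\Phi_j$ at the start of round $j$. This holds in the first round because $D\le k$. Suppose it holds in a round $j\ge1$. Then Lemma 4 applies, and Lemma 5(b) with $\beta_j=134\eta_j$ gives

$$\langle R^-D_+\rangle\le\Phi_j/2=\Phi_{j-1}.$$

The total probability that Lemma 3 or Lemma 4 fails in some round is $e^{-\Omega(n)}$.

*The error.* By Lemma 5(a) and (c), the fraction of pairs that receive a wrong answer is at most

$$\sum_{j\ge1}8\beta_j+268\,\eta_0\Phi_0=O(\rho).$$

A pair receives no answer only if it belongs to $T$ in some round $j\ge1$. It then has $U_{uv}<\sum_{j\ge1}\gamma_j<1/2$. So each run answers all the pairs for which it is used, and the combined error is $O(\rho)$.

*Running time.* There are $O(\log n)$ rounds. Program (4) is a semidefinite program of size $2^t\mathrm{poly}(n)$. Its feasible set lies in a ball of radius $2^{O(t)}\mathrm{poly}(n)$, and contains an explicit ball of radius $2^{-O(t)}/\mathrm{poly}(n)$. The required accuracy is inverse polynomial in $n$. The ellipsoid method therefore finds $\hat z$ in time $2^{O(t)}\mathrm{poly}(n)$. $\square$

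If $\mathrm{err}(\hat X)\le\epsilon\langle X\rangle$, then precision and recall, as defined in [25], are both at least $1-\epsilon$. For $r=1$ and $t=k$ this holds once $\lambda\ge Ck/(\epsilon\langle X\rangle)^2$. We record two further consequences.

COROLLARY 1. *For fixed $k$ and $\epsilon>0$, one can find in polynomial time, with probability at least $0.9$ for large $n$, a labeling with $k$ features whose set of linked pairs has error $O(\sqrt{kr/\lambda})+\epsilon$.*

PROOF. Finding the labeling whose linked pairs are closest to $\hat X$ is a constraint satisfaction problem on pairs, over an alphabet of size $2^k$. For fixed $k$ and $\epsilon$ it can be solved within additive error $\epsilon n^2$ in polynomial time [5]. By the triangle inequality, the result has error at most $2\,\mathrm{err}(\hat X)+\epsilon$. $\square$

COROLLARY 2. *Let an $n\times n$ Boolean matrix be a union of $k$ all-ones rectangles. Suppose each entry is independently revealed with known probability $\pi$, and is then flipped with known probability $f<1/2$. In time $2^{O(k)}\mathrm{poly}(n)$, with high probability, one can recover all but an $O\big(\sqrt{k/(\pi n)}/(1-2f)\big)$ fraction of the entries.*

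PROOF. Take the rows and columns as vertices and the rectangles as features. Add one feature for all rows and one for all columns. Treat an observed 1 as an edge, so that $p=\pi(1-f)$ and $q=\pi f$. Generate the edges within each side with probability $p$. Then $\lambda\ge2n\pi(1-2f)^2$, and Theorem 4 applies. $\square$

## 4. OPTIMALITY RESULTS

Throughout this section $r=1$. The *risk* of an estimator is the maximum of $\mathbb E\,\mathrm{err}(\hat X)$ over all labelings with $k$ features.

### 4.1 Unlimited computation

THEOREM 5. *For $p\le1/2$ and $2\le k\le n/2$, the smallest possible risk is $\Theta(\min(1,k/\lambda))$.*

PROOF. For the upper bound, let $\tilde X=(A-q)/(p-q)=X+\xi$, where $\xi$ is a $\lambda$-noise. Choose the labeling whose set of linked pairs is closest to $\tilde X$ in Euclidean norm.

If $X'$ differs from $X$ on $d$ unordered pairs, it can be chosen only when $\sum_{u<v}\xi_{uv}(X'-X)_{uv}\ge d/2$. By Theorem 1 this has probability at most $2e^{-d\lambda/(32n)}$. A union bound over the $2^{nk}$ labelings gives $d\le64n^2k/\lambda$ with probability $1-e^{-\Omega(n)}$.

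For the lower bound, let $g=\lfloor n/(2\max(\lambda,k))\rfloor\ge1$. For each $i<k$, take a group of $g$ vertices that have feature $i$ only. Take $\lfloor n/2\rfloor$ further vertices. Give each of them feature $k$, and each feature $i<k$ independently with probability $1/2$. Any remaining vertices have no features.

Whether such a vertex $v$ has feature $i$ affects only the $g$ pairs between $v$ and group $i$. The Kullback–Leibler divergence between the two laws of these pairs is at most $g(p-q)^2/(p(1-p))\le1$. By Pinsker's inequality, each of these pairs is misclassified with probability at least $1/7$. There are $\lfloor n/2\rfloor(k-1)g=\Omega(n^2\min(1,k/\lambda))$ such pairs. $\square$

### 4.2 Polynomial time

We use one hypothesis for dense graphs and another for sparse graphs.

HYPOTHESIS 1 (PLANTED CLIQUE, see [2]). *Fix $\delta>0$. In $G(m,1/2)$, plant a clique on a set that contains each vertex independently with a probability at most $m^{-1/2-\delta}$. No randomized polynomial-time algorithm distinguishes the result from $G(m,1/2)$ with advantage $1/2$ for infinitely many $m$.*

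HYPOTHESIS 2 (KESTEN–STIGUM [15]). *Assign $2g$ vertices independently and uniformly to $Q\ge2$ classes. Join two vertices with probability $q$ within a class and with probability $p$ across classes. Suppose that $Q$, $gp$ and $gq$ are constants, and that*

$$2g(p-q)^2<Q\,\big(q+(Q-1)p\big).$$

*Then no randomized polynomial-time algorithm finds, with probability $0.9$ for all large $g$, a set of at least $g/(2Q)$ vertices of which at least 90% lie in one class.*

The usual Kesten–Stigum conjecture excludes any nontrivial correlation with the classes; see [1, 18] for evidence.

THEOREM 6. *(a) Assume Hypothesis 1. Fix $0\le q<p\le1/2$ and $0<\delta<1/2$. Every polynomial-time estimator has risk at least*

$$n^{-\delta}\sqrt{k/n}$$

*for all large $n$ and all $k$ with $7\log n\le k\le n^{1-\delta}$.*

*(b) Assume Hypothesis 2. Fix $k\ge2$ and $a>b\ge0$, and let $p=a/n$ and $q=b/n$. Suppose $C\log\lambda\le k\le\lambda$. Every polynomial-time estimator has, for infinitely many $n$, risk at least*

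$$e^{-C\sqrt{\log k}}\sqrt{\frac{k}{\lambda\log\lambda}}.$$

The proof packs nearly $K^2$ independent hard instances into one network while using only about $K$ features, up to a logarithmic factor.

Let $P\subseteq[K]$ be given by Theorem 3. Take disjoint vertex groups $L_1,\dots,L_K$ and $W_1,\dots,W_{2K}$, each of size $g=\lfloor n/(3K)\rfloor$. We call them left and right groups. A *block* is a set $L_x\times W_y$ with $y-x\in P$, so there are $K|P|$ blocks.

LEMMA 6. *Give every vertex a mark in $[Q]\cup\{\bot\}$, separately for each block that it belongs to. There is a labeling with $2+6K\lceil\log(K(Q+2))\rceil$ features such that:*

- *a pair in a block is unlinked exactly when its two marks in that block are equal and differ from $\bot$;*
- *outside the blocks, $X$ does not depend on the marks.*

PROOF. Give one feature to all left vertices and another to all right vertices. Vertices outside the groups get no features. Use two distinct copies of $\bot$, one for each side.

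Consider a *color* $c\in[3K]$.

- A vertex of $L_x$ takes part in $c$ if $e_1=c-2x\in P$. Its *tag* consists of $e_1$ and its mark in $L_x\times W_{x+e_1}$.
- A vertex of $W_y$ takes part in $c$ if $e_2=2y-c\in P$ and $y-e_2\in[K]$. Its tag consists of $e_2$ and its mark in $L_{y-e_2}\times W_y$.

Write the tags in binary. For each color, each bit position and each bit value, create a feature. Give it to the participating left vertices whose tag has that value in that position, and to the participating right vertices whose tag has the opposite value. A left and a right vertex then share a feature of color $c$ exactly when both take part in $c$ and their tags differ.

If vertices of $L_x$ and $W_y$ both take part in $c$, then $e_1+e_2=2(y-x)$. If $L_x\times W_y$ is a block, this forces $e_1=e_2=y-x$. Their only common color is then $x+y$, and their tags differ exactly when their marks do. If $L_x\times W_y$ is not a block, then $e_1\ne e_2$, so the tags differ whatever the marks are. $\square$

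PROOF OF THEOREM 6. In both parts we choose $K$ and $Q$ so that Lemma 6 uses at most $k$ features. We suppose that an estimator has risk at most

$$\frac{|P|}{10^5KQ}\tag{6}$$

and derive a contradiction.

All marks will be independent and identically distributed. Given a hard instance on $2g$ vertices, split its vertices into two halves and place the pairs between the halves in a uniformly random block. Generate the other blocks and the remaining pairs directly. Lemma 6 shows that this needs no knowledge of the hidden marks.

All blocks have the same law, and $n\le6Kg$. So by (6), the expected number of wrong pairs in the chosen block is at most $g^2/(5000Q)$. For a left vertex $u$ of this block, let $S_u$ be the set of right vertices of the block that are declared unlinked to $u$. Call $u$ *bad* if its row in the block has more than $g/(40Q)$ wrong pairs. The expected number of bad vertices is at most $g/125$.

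*Part (a).* Take

$$K=\Big\lfloor\frac{k-2}{6\lceil\log n\rceil}\Big\rfloor,\qquad Q=\lceil(2g)^{1/2+\delta/2}\rceil.$$

For large $n$ we have $K\ge1$, $g\ge n^\delta$ and $K(Q+2)\le n$.

Let $H$ be a planted clique instance on $2g$ vertices, with membership probability $1/(Q+1)$. Independently with probability $(Q-1)/(2Q)$, *overwrite* each vertex by giving it a uniform mark in $\{2,\dots,Q\}$. A vertex that is not overwritten has the hidden mark 1 if it lies in the clique, and $\bot$ otherwise. Each mark in $[Q]$ then has probability $1/(2Q)$. We use this law in all blocks.

A pair with an overwritten endpoint has known status, so we generate it directly. Any other pair becomes an edge with probability $q$ if it is an edge of $H$, and with probability $2p-q\le1$ otherwise. This gives edge probability $q$ when both marks are 1, and $p$ in the remaining cases, as required.

By symmetry among the marks, the expected number of bad vertices with mark 1 is at most $g/(125Q)$. With high probability, each side has $(1+o(1))g/(2Q)$ vertices with mark 1. So with probability at least $0.9$, some left vertex $u$ with mark 1 is not bad. Then $|S_u|\ge g/(4Q)$, and at least 90% of $S_u$ lies in the clique. In particular, $S_u$ has edge density at least $3/4$ in $H$.

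Since $g/Q=g^{\Omega(1)}$, a Chernoff bound and a union bound show that, with high probability, $G(2g,1/2)$ has no set this large and this dense. Testing all the sets $S_u$ therefore contradicts Hypothesis 1. The test can try all of the polynomially many pairs $(n,k)$ that yield the given $g$.

Finally, (6) is at least $n^{-\delta/2-o(1)}\sqrt{k/n}$, which proves (a).

*Part (b).* Take

$$K=\Big\lfloor\frac{k-2}{6\lceil\log5\lambda\rceil}\Big\rfloor\ge1,\qquad Q=\big\lceil2\sqrt{\lambda/K}\big\rceil,\qquad n=3Kg.$$

Then $K(Q+2)\le5\lambda$, so Lemma 6 uses at most $k$ features. Let the marks be uniform in $[Q]$. The hard instance is the block model of Hypothesis 2, with classes as marks. Its condition holds because

$$\frac{2g(p-q)^2}{Q(q+(Q-1)p)}\le\frac{4\lambda}{3KQ^2}\le\frac13.$$

A uniformly random left vertex $u$ is bad with probability at most $1/125$. With high probability its class has $(1+o(1))g/Q$ right vertices. So with probability above $0.9$, the set $S_u$ has at least $g/(2Q)$ vertices, of which at least 90% lie in one class. If the risk were at most (6) for all large $n$, this would contradict Hypothesis 2.

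Since $Q\le3\sqrt{\lambda/K}$ and $K=\Theta(k/\log\lambda)$, the quantity (6) is at least the claimed bound. $\square$

## 5. RELATED WORK

**Learning latent features.** The model is due to Tsourakakis [25], who related its likelihood to the overlapping correlation clustering problem of Bonchi, Gionis and Ukkonen [9]. Guarantees for recovering overlapping communities include those of Arora et al. [6], Anandkumar et al. [4], and Chen et al. [13]. These works recover the memberships themselves, and so need structural or distributional assumptions. We recover the linked pairs, for every labeling. Ravanbakhsh, Póczos and Greiner [22] study noisy Boolean matrix completion experimentally, by message passing.

**Matrix and graphon estimation.** The matrix of edge probabilities has rank at most $2^k$, apart from its diagonal. The standard bound for singular value thresholding [26] therefore requires density of order $2^k$.

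The closest earlier results use the max norm or the trace norm [12, 14, 24]. They apply because the linked pairs are a threshold of $Y$, whose max norm is at most $k$. This approach gives error of order $k/\sqrt\lambda$, which is the case $t=1$ of Theorem 4. We know of no published efficient algorithm that works for all labelings below density of order $k^2$.

Theorem 5 follows the standard arguments of graphon estimation [17]. Luo and Gao [21] prove low-degree lower bounds for graphon estimation using block models with many classes. Instances of that kind fill the individual blocks in Theorem 6.

**Techniques.** Guédon and Vershynin [19] used Grothendieck's inequality to control noise in sparse graphs. Our fingerprints adapt the exhaustive sampling of Arora, Karger and Karpinski [7], and resemble the graph containers of Kleitman and Winston [20]. Piecewise linear losses that tolerate random noise go back to Bylander [11]. Diakonikolas, Gouleakis and Tzamos [16] combine such a loss with repeated removal of a classified region. The packing in Lemma 6 is the Ruzsa–Szemerédi construction [23].

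The new ingredients in the algorithm are the convex cost that charges a feature for its undecided pairs, and the halving of the overlap in Lemma 5(b).

## 6. CONCLUSION

**Summary.** For $k=O(\log n)$ arbitrary features and known parameters, the pairs that share a feature can be recovered to small constant error in polynomial time once $\lambda$ is of order $k$. For $p\le1/2$ this is the information-theoretic threshold up to a constant factor. The error rate $\sqrt{k/\lambda}$ is nearly optimal among efficient algorithms, under the hypotheses and in the ranges of Theorem 6. The results are theoretical, and we have not implemented the algorithm.

**Open Problems.** For $k\gg\log n$, our polynomial-time guarantee needs $\lambda\gtrsim k^2/\log n$. Can density of order $k$ be reached in time polynomial in both $n$ and $k$? Is the factor $r$ in Theorem 4 needed by efficient algorithms? Does the theorem extend to edge probabilities that are an unknown nondecreasing function of the number of common features? Finally, can a local Markov chain like that of [25] achieve the same guarantee in nearly linear time?
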